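# How far can the studentized permutation test for three-arm trials exceed its level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The studentized permutation test for retention of effect in three-arm trials is exact when the three groups are exchangeable. The design, however, presupposes that the active control is better than placebo. In this article we ask how much of the guarantee survives when it is. We study the unmodified test in the shift model with exchangeable errors, without moment assumptions, as all three groups grow proportionally. For i.i.d. errors with any fixed non-degenerate distribution and fixed treatment effects, the test is asymptotically exact. The worst case over errors and effects depends on the sample size allocation. For the allocation $1:\Delta:|1-\Delta|$, where $\Delta\neq1$ is the margin, the asymptotic size is at most $4\alpha$ at every nominal level $\alpha$, and no factor below $3.178$ is possible. For every allocation that violates one explicit equation, including the balanced design when $\Delta\ne1$, no finite factor works for all $\alpha$. The upper bound rests on a new inequality: the tail of a normalized Rademacher sum $S$ is at most four times that of $\rho S+\sqrt{1-\rho^2}Z$, for every $\rho\in[0,1]$ and an independent standard normal $Z$.

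## 1. Introduction

A trial in the gold standard design compares an experimental treatment (E) with a reference (R) and a placebo (P). Let $\mu_E,\mu_R,\mu_P$ be the effects, with small values desirable. For a margin $\Delta>0$ one tests

$$H_0:\ \mu_P-\mu_E\le\Delta(\mu_P-\mu_R)\qquad\text{vs.}\qquad H_1:\ \mu_P-\mu_E>\Delta(\mu_P-\mu_R).$$

For non-inferiority margins and normal data with equal variances, Pigeot et al. [1] showed that the allocation $1:\Delta:1-\Delta$ is optimal for power. Mütze et al. [2] proposed to calibrate the Wald-type statistic by permuting the raw observations of all three groups. They proved asymptotic exactness under finite fourth moments.

A special feature of this problem is that the pooled groups differ even on the boundary of $H_0$. In a two-sample shift model the boundary implies exchangeability, so a permutation test holds its level for all errors. With three arms, exchangeability requires $\mu_R=\mu_P$, which is a trial without assay sensitivity. It is therefore natural to ask what the test still guarantees for arbitrary errors once the reference works.

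The general theory of studentized permutation tests does not answer this question, because it relies on asymptotic normality of the underlying estimator. See Janssen [3], Chung and Romano [4], Pauly et al. [5], Wu and Ding [6] and, for higher-order accuracy, Fogarty [7]. Finite-sample guarantees under exchangeable errors are available for other, specially constructed tests. Lei and Bickel [8] and Wen et al. [9] obtain level $\alpha$, and Guan [10] obtains $2\alpha$. Barber and Ramdas [11] give factor-two bounds for a class of Monte-Carlo tests without joint exchangeability. We will see that a factor of two is false for the test of [2].

The closest earlier work concerns fixed critical values. Following Efron [12], Pinelis [13] bounded the tail of a Rademacher sum by a constant times the normal tail $\bar\Phi$. Bentkus and Dzindzalieta [14] found the best constant,

$$c_*=\frac1{4\bar\Phi(\sqrt2)}=3.178\ldots$$

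Chen et al. [15] recently deduced that Wald intervals in balanced two-arm experiments with constant effects have asymptotic coverage at least $1-c_*\alpha$.

The permutation test has no fixed critical value. Its reference distribution depends both on the errors and on the effect of the reference treatment. The aim of this article is to bound its size uniformly in both. To do so we extend the inequality of Pinelis, with constant $4$, from the normal distribution to the whole Ornstein–Uhlenbeck path between a Rademacher sum and the normal distribution. To our knowledge, neither the size bound nor this inequality was known.

Section 2 gives an example. The model and the results are stated in Section 3, and allocations are compared in Section 4. A discussion follows in Section 5, and the proofs are in the appendices.

## 2. An example

The multiple sclerosis trial discussed in [2] shows how a few patients can dominate the variation. In its placebo group, 35 of 54 patients had at most three lesions, yet the standard deviation was 12.5.

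The following stylized trial isolates this feature. Every patient in group $k$ has outcome $\mu_k$, except for four patients whose outcome is one unit higher whichever treatment they receive. Patients are allocated at random. Let $\Delta=1/2$, $\mu_E=(\mu_R+\mu_P)/2$ and $\alpha=0.025$.

If $\mu_R=\mu_P$, the test rejects with probability at most $0.025$. If $\mu_R<\mu_P$, the group differences dominate the pooled sample, and the permutation critical value tends to $1.96$. The observed statistic does not see these differences. It tends to $2$ when none of the four patients is in group E, and stays well below $1.96$ otherwise.

The type I error rate therefore tends to $(2/3)^4\approx0.198$ in the balanced design, and to $1/16$ under the allocation 2:1:1. By Theorem 2 below, no choice of errors and effects in the shift model can push the second limit above $0.1$.

## 3. Statistical model and the size of the studentized permutation test

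We consider the shift model

$$X_{k,i}=\mu_k+\varepsilon_{k,i},\qquad i=1,\dots,n_k,\quad k=E,R,P,$$

where the vector $\varepsilon$ of all $n=n_E+n_R+n_P$ errors is exchangeable. The model covers i.i.d. errors. It also covers a fixed set of patients with additive treatment effects under complete randomization. Throughout, $n_k/n\to w_k\in(0,1)$.

Put $(c_E,c_R,c_P)=(-1,\Delta,1-\Delta)$, so that $H_0$ reads $\sum_kc_k\mu_k\le0$. For a vector $x\in\mathbb R^n$ with group means $\bar x_k$ and group sample variances $\hat\sigma_k^2$, let

$$T_n(x)=\frac{\sum_kc_k\bar x_k}{\big(\sum_kc_k^2\hat\sigma_k^2/n_k\big)^{1/2}},$$

with $T_n(x)=0$ if the denominator vanishes. This is the statistic of [2] with its sign reversed. Let $\tau$ be a uniform random permutation, independent of the data $X$, with law $\tilde{\mathbb P}$. For $\alpha\in(0,1)$ the studentized permutation test is

$$\varphi_n=\mathbf 1\big\{\tilde{\mathbb P}\big(T_n(\tau X)\ge T_n(X)\big)\le\alpha\big\}.$$

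For a fixed error distribution, moments are not needed.

**Theorem 1.** *Let the errors be i.i.d. with a fixed non-degenerate distribution. Let $\mu$ be a fixed point on the boundary of $H_0$ with $\mu_R\ne\mu_P$. Then $\mathbb E[\varphi_n]\to\alpha$ for every allocation.*

This includes distributions for which the statistic is not asymptotically normal [16]. Section 2 shows that the test is nevertheless not uniformly valid over the model. We therefore define the asymptotic size

$$\alpha^*(\alpha)=\limsup_{n\to\infty}\ \sup\ \mathbb E[\varphi_n],$$

where the supremum is over all exchangeable error laws and all $\mu\in H_0$.

Call the allocation *proportional* if $w_k/|c_k|$ is the same for all groups with $c_k\neq0$. For $\Delta\ne1$ this is the allocation $1:\Delta:|1-\Delta|$. For $\Delta=1$ it means $w_E=w_R$.

**Theorem 2.** *If the allocation is proportional, then*

$$\alpha^*(\alpha)\le4\alpha\qquad\text{for all }\alpha\in(0,1).$$

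*If in addition $\Delta\neq1$, then $\sup_\alpha\alpha^*(\alpha)/\alpha\ge c_*$.*

For almost all other allocations there is no such bound. Define

$$\Gamma=\sum_k\frac{c_k^3}{w_k^2}=-\frac1{w_E^2}+\frac{\Delta^3}{w_R^2}+\frac{(1-\Delta)^3}{w_P^2},$$

which vanishes for a proportional allocation.

**Theorem 3.** *If $\Gamma\ne0$, there is a $\kappa<1$ such that $\alpha^*(\alpha)\ge\alpha^\kappa$ for all sufficiently small $\alpha$. This remains true if the supremum is restricted to i.i.d. errors, whose distribution may depend on $n$.*

The theorems follow from a description of the permutation distribution. For an index $i$ in group $k$ put $\xi_i=d_nc_k/n_k$, where $d_n>0$ is chosen so that $\sum_i\xi_i^2=n$. The $\xi_i$ are uniformly bounded and sum to zero. Then $T_n=L/\sqrt Q$, where

$$L(x)=\sum_i\xi_ix_i,\qquad Q(x)=d_n^2\sum_kc_k^2\hat\sigma_k^2/n_k .$$

Given its order statistics $e$, the error vector is distributed as $\pi e$, with $\pi$ a uniform random permutation. The treatment effects enter through

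$$\lambda^2=\sum_kn_k(\mu_k-\bar\mu)^2,\qquad\bar\mu=\sum_kn_k\mu_k/n .$$

With $Z$ standard normal and independent of $\pi$, put

$$G_n(t)=\mathbb P\left(\frac{L(\pi e)+\lambda Z}{\sqrt{Q(\pi e)+\lambda^2}}\ge t\right).\tag{1}$$

**Proposition 4.** *For each $n$, let $e\in\mathbb R^n$ and $\mu$ be arbitrary with $\lambda>0$, and let $\varepsilon=\pi e$. Then, for every bounded sequence $t_n$,*

$$\tilde{\mathbb P}\big(T_n(\tau X)\ge t_n\big)-G_n(t_n)\longrightarrow0\quad\text{in probability.}$$

On the boundary of $H_0$ the observed statistic is $L(\pi e)/\sqrt{Q(\pi e)}$. The test thus compares this statistic with a Gaussian smoothing of itself. Under a proportional allocation the statistic behaves like a Rademacher sum, and the next result controls the comparison.

**Theorem 5.** *Let $S=\sum_ia_i\eta_i$ be a finite sum with independent symmetric signs $\eta_i$ and $\sum_ia_i^2=1$. Let $Z$ be standard normal and independent of $S$. Then*

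$$\mathbb P(S\ge t)\le4\,\mathbb P\big(\rho S+\sqrt{1-\rho^2}\,Z\ge t\big)\qquad\text{for all }t\in\mathbb R,\ \rho\in[0,1].$$

The inequalities of [13, 14] concern $\rho=0$. They do not imply the general case, because the probability on the right can be far smaller than $\bar\Phi(t)$.

## 4. Comparison of sample size allocations

Let $z_\alpha=\bar\Phi^{-1}(\alpha)$. Let $B_1,B_2,\dots$ be independent, each equal to $c_k/w_k$ with probability $w_k$. Extending the example of Section 2 to $m$ outlying patients gives

$$\alpha^*(\alpha)\ \ge\ \mathbb P\Big(\pm\sum_{j\le m}B_j>z_\alpha\Big(\sum_{j\le m}B_j^2\Big)^{1/2}\Big)\tag{2}$$

for every $m$ and either sign. This is proved in Appendix C.3. In Table 1, each lower bound is the probability that all $m$ patients fall in the stated groups. This implies the event in (2), with the negative sign for the allocation 3:2:1.

**Table 1.** Proven bounds on $\alpha^*(0.025)$. Lower bounds are rounded down.

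| $\Delta$ | Allocation | $\Gamma$ | $m$, groups | Lower bound | Upper bound from Theorem 2 |
|---|---|---|---|---|---|
| 0.5 | 1:1:1 | −6.75 | 4, R or P | 0.197 | – |
| 0.5 | 2:1:1 | 0 | 4, R or P | 0.062 | 0.1 |
| 0.8 | 1:1:1 | −4.32 | 6, R or P | 0.087 | – |
| 0.8 | 2:2:1 | −2.85 | 5, R or P | 0.077 | – |
| 0.8 | 3:2:1 | 0.896 | 4, E | 0.062 | – |
| 0.8 | 5:4:1 | 0 | 4, R or P | 0.062 | 0.1 |

For $\Delta=0.5$, the balanced design is provably worse than the proportional one at the usual level. For $\Delta=0.8$, the bounds do not order the designs at that level. However, all three allocations simulated in [2] have $\Gamma\ne0$, so they are worse than 5:4:1 by an unbounded factor as $\alpha\to0$.

In general the balanced design has $\Gamma=-27\Delta(1-\Delta)$, which is non-zero for $\Delta\ne1$. For $\Delta=1$, Theorems 2 and 3 give a complete answer: $\alpha^*(\alpha)/\alpha$ is bounded if and only if $w_E=w_R$.

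## 5. Discussion

In the shift model, assay sensitivity destroys the finite-sample exactness of the studentized permutation test, but two guarantees remain. The test is asymptotically exact for every fixed non-degenerate distribution of i.i.d. errors. Under a proportional allocation, its asymptotic size is at most four times the nominal level. The allocation that Pigeot et al. derived for power thus also protects the level.

The results are asymptotic, and they do not cover groups whose distributions differ in scale or shape. The lower bound $c_*$ uses a fixed set of randomized patients, and the best factor for i.i.d. errors may be smaller.

Two further questions are left open. We do not know whether the constant $4$ in Theorem 5 can be lowered to $c_*$. Any improvement would carry over to Theorem 2. For $\Delta\neq1$, we also have not classified the non-proportional allocations on the curve $\Gamma=0$.

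## Appendix A. Proof of the tail inequality

We prove Theorem 5. The cases $\rho=1$ and $t\le0$ are trivial, the latter by symmetry. Let $t>0$, write $\rho=\tanh y$ with $y\ge0$, and let $\phi$ be the standard normal density. Put

$$p=\mathbb P(S\ge t),\qquad h(x)=\bar\Phi(\zeta),\qquad\zeta=\zeta(x)=t\cosh y-x\sinh y .$$

We must show that $\mathbb E h(S)\ge p/4$.

The derivatives of $h$ of orders $j=1,2,3,4$ are $\phi(\zeta)\sinh^jy$ multiplied by $1$, $\zeta$, $\zeta^2-1$ and $\zeta^3-3\zeta$, respectively. For $x\le t$ we have $\zeta\ge te^{-y}>0$. On $\zeta\ge0$, the function $(\zeta^3-3\zeta)\phi(\zeta)$ is largest at $\zeta^2=3+\sqrt6$, where it equals $0.1495\ldots$ Hence $h$ is nondecreasing on $\mathbb R$, and

$$h''(x)\ge0,\qquad h^{(4)}(x)\le0.15\sinh^4y\qquad(x\le t).\tag{3}$$

Direct differentiation also gives

$$-\sinh y\cosh y\ \partial_yh=h''-xh'.\tag{4}$$

In each case below we find a quantity $J(y)$, not depending on the $a_i$, with $\mathbb Eh(S)\ge pJ(y)$. We then use (4) to show that $J(y)\ge1/4$.

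### A.1. The case $t\le\sqrt2$

The function $h(x)+h(-x)$ is nondecreasing on $x\ge0$. By symmetry of $S$,

$$\mathbb Eh(S)\ge p\,[h(t)+h(-t)]+(1-2p)h(0).\tag{5}$$

First let $1\le t\le\sqrt2$. Chebyshev's inequality gives $2t^2p\le1$. So $\mathbb Eh(S)\ge pJ(y)$ with

$$J(y)=h(t)+h(-t)+(2t^2-2)h(0).$$

If $\sinh y\ge1$, then $te^{-y}<0.6$, and $J(y)\ge h(t)\ge\bar\Phi(0.6)>1/4$.

For $\sinh y\le1$ we use (4) and Taylor's formula for $h''$ at zero:

$$\begin{aligned}-\sinh y\cosh y\,J'(y)&=h''(t)+h''(-t)+(2t^2-2)h''(0)-t\int_{-t}^th''(x)\,dx\\&=\int_{-t}^t\Big[(t-|x|)-\frac t2(t-|x|)^2\Big]h^{(4)}(x)\,dx .\end{aligned}$$

The kernel is non-negative because $t^2\le2$, and its integral is $t^2-t^4/3\le3/4$. By (3), $J'(y)\ge-0.1125\sinh^3y\cosh y$. Hence $J(y)\ge J(0)-0.029$.

Now $J(0)=2t^2\bar\Phi(t)$ is log-concave in $t$ and exceeds $0.31$ at $t=1$ and $t=\sqrt2$. So $J(y)>1/4$.

For $0<t<1$, the sum $h(t)+h(-t)=\bar\Phi(te^{-y})+\bar\Phi(te^y)$ is at least its value at $t=1$. That value was just shown to exceed $1/4$, so (5) gives the claim.

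### A.2. The case $t>\sqrt2$

**Step 1: a Stein inequality.** If $g$ is differentiable and $g'$ is convex, then

$$\mathbb E[g'(S)-Sg(S)]\ge0.\tag{6}$$

To see this, assume $a_i\ge0$ and put $S_i=S-a_i\eta_i$. The trapezoidal rule overestimates the integral of a convex function, so

$$\mathbb E[a_i\eta_ig(S)]=\frac{a_i}2\,\mathbb E\int_{S_i-a_i}^{S_i+a_i}g'(x)\,dx\le a_i^2\,\mathbb Eg'(S).$$

Summing over $i$ gives (6). This is the usual computation behind Stein's method and the zero-bias transformation [17, 18].

**Step 2: the choice of $g$.** Let $u=t-2/t>0$. For $x\le u$ define

$$g(x)=\frac1{\phi(x)}\int_{-\infty}^xh(s)\phi(s)\,ds=\int_0^\infty h(x-s)e^{xs-s^2/2}\,ds ,$$

so that $g'-xg=h$ there.

On $(-\infty,0]$ we have $\zeta\ge t>1$, so $h,h',h'',h'''$ are non-negative. Differentiating the second integral shows that $g'''\ge0$ on this half-line. On $[0,u]$, the identities

$$g'=xg+h,\qquad g''=g+xg'+h',\qquad g'''=2g'+xg''+h''$$

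show in turn that $g'$, $g''$ and $g'''$ are non-negative.

For $x>u$, let $g$ be its second-order Taylor polynomial at $u$. Then $g$ is twice continuously differentiable, and $g'$ is convex on $\mathbb R$.

Put $f=g'-xg$. We compare $f$ with $h$ on three intervals.

- On $(-\infty,u]$ we have $h-f=0$.
- On $(u,t)$ we have $f''=-2g'-xg''\le0\le h''$. Since $h-f$ and its derivative vanish at $u$, it follows that $h-f\ge0$.
- For $x\ge t$ we have $g'(x)\ge g''(u)(x-u)$ and $x(x-u)\ge2$. So $f'=g''(u)-g-xg'\le0$, and $h-f$ is nondecreasing.

Thus $h(x)-f(x)\ge[h(t)-f(t)]\,\mathbf 1\{x\ge t\}$ for all $x$. Since $t(t-u)=2$, the Taylor polynomial gives

$$-f(t)=tg(t)-g'(t)=tg(u)+g'(u)=(t+u)g(u)+h(u).$$

By (6), $\mathbb Ef(S)\ge0$. Hence $\mathbb Eh(S)\ge pJ(y)$ with

$$J(y)=h(t)+h(u)+\frac{t+u}{\phi(u)}\int_{-\infty}^uh(x)\phi(x)\,dx .$$

**Step 3: the value at $y=0$.** We use the bounds of Birnbaum [19] and Sampford [20] for Mills' ratio:

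$$\frac2{x+\sqrt{x^2+4}}\le\frac{\bar\Phi(x)}{\phi(x)}\le\frac4{3x+\sqrt{x^2+8}}\qquad(x\ge0).$$

Since $2t=u+\sqrt{u^2+8}$, the upper bound says $(t+u)\bar\Phi(u)\le2\phi(u)$. The lower bound implies $\bar\Phi(t)\ge\phi(t)/\sqrt{t^2+2}$. With $s=t^{-2}\in(0,1/2)$, we obtain

$$J(0)=\bar\Phi(t)\Big[2+\frac{(t+u)(1-\bar\Phi(u))}{\phi(u)}\Big]\ge\frac{(t+u)\phi(t)}{\sqrt{t^2+2}\,\phi(u)}=\frac{2e^{2s-2}(1-s)}{\sqrt{1+2s}} .$$

The logarithmic derivative of the last expression is $s(1-4s)/[(1-s)(1+2s)]$. Its minimum on $[0,1/2]$ is therefore attained at an endpoint, and

$$J(0)\ge\min\Big\{\frac2{e^2},\frac1{e\sqrt2}\Big\}>0.26 .\tag{7}$$

**Step 4: the change with $y$.** By (4) and $(h'\phi)'=(h''-xh')\phi$,

$$-\sinh y\cosh y\,J'(y)=h''(t)+h''(u)-t\,[h'(t)-h'(u)].\tag{8}$$

The error formula of the trapezoidal rule and (3) show that the right side equals

$$\frac t2\int_u^t(x-u)(t-x)h^{(4)}(x)\,dx\le\frac{2}{3t^2}\cdot0.15\sinh^4y .$$

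Since $\sinh^3y/\cosh y\le e^{2y}/4$, we get $J'(y)\ge-e^{2y}/(40t^2)$. Put $z=te^{-y}$. Integration gives

$$J(y)\ge J(0)-\frac1{80z^2}\ge J(0)-\frac1{120}\qquad\text{as long as }z^2\ge\tfrac32 .\tag{9}$$

It remains to show that $J$ is nondecreasing once $z^2\le3/2$. Put $\delta=2\sinh(y)/t$ and $q=z\delta=1-e^{-2y}\in[0,1)$. Then $\zeta(t)=z$ and $\zeta(u)=z+\delta$, and the right side of (8) equals

$$\frac t2\sinh y\ \phi(z+\delta)\Big[2+q+\delta^2-(2-q)e^{q+\delta^2/2}\Big].$$

For fixed $q$ the bracket is nonincreasing in $\delta^2$, because $(2-q)e^q\ge2$. When $z^2\le3/2$ we have $\delta^2\ge2q^2/3$. Expanding the exponential gives

$$e^{q+q^2/3}\ge1+q+\tfrac56q^2+\tfrac12q^3+\tfrac14q^4+\tfrac1{10}q^5 .$$

The bracket is therefore at most $-q^3/6+q^5/20+q^6/10\le0$. Hence $J'(y)\ge0$ in this range.

Together with (7) and (9), this yields $J(y)>0.26-1/120>1/4$ for all $y\ge0$. ∎

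## Appendix B. The permutation distribution

### B.1. Preliminaries

Call a vector centred if its entries sum to zero. For centred $v$ and any $a\in\mathbb R^n$,

$$\mathbb E\langle a,\pi v\rangle^2\le\frac{\|a\|^2\|v\|^2}{n-1}.\tag{10}$$

We use the following form of the combinatorial central limit theorem [21, 22]. Let $a$ be centred with uniformly bounded entries and $\|a\|^2/n\to1$. Let $v$ be a centred unit vector with $\max_i|v_i|\to0$. Then $\langle a,\pi v\rangle$ is asymptotically standard normal.

Both $L$ and $Q$ are unchanged when a constant is added to all entries. The form $Q$ is positive semidefinite, and its matrix $\mathbf Q$ has norm bounded by a constant $C$. Writing $Q(x,x')=\langle\mathbf Qx,x'\rangle$, we get from (10)

$$\mathbb E\,Q(x,\pi v)^2\le\frac{C\,Q(x)\|v\|^2}{n-1}\qquad(v\text{ centred}).\tag{11}$$

Applying (10) to the group means gives, uniformly over centred unit vectors $v$,

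$$Q(\pi v)=\sum_i\xi_i^2(\pi v)_i^2+O_{\mathbb P}(1/n).\tag{12}$$

The sum has mean one and, by (10), variance $O(\sum_iv_i^4)$. Hence $Q(\pi v)\to1$ in probability if $\max_i|v_i|\to0$.

### B.2. Proof of Proposition 4

After subtracting $\bar\mu$, we have $X=\pi e+\lambda v$. Here $v$ is a centred unit vector that is constant on groups, so $\max_i|v_i|\to0$. Put $\gamma=\tau\pi$. This permutation is uniform and independent of $\tau$, and $\tau X=\gamma e+\lambda\tau v$.

**The denominator.** Let $D=(Q(\gamma e)+\lambda^2)^{1/2}\ge\lambda$. Expanding $Q(\tau X)$ gives

$$\frac{|\sqrt{Q(\tau X)}-D|}{\lambda}\le\frac{2|Q(\gamma e,\tau v)|}{D}+|Q(\tau v)-1| .$$

The right side tends to zero in probability, by (11) applied conditionally on $\gamma$ and by (12). In particular $Q(\tau X)>0$ with probability tending to one. On that event, $T_n(\tau X)\ge t_n$ is equivalent to

$$L(\tau v)\ge r_n(\gamma)+o_{\mathbb P}(1),\qquad r_n(\gamma)=\frac{t_nD-L(\gamma e)}\lambda .\tag{13}$$

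Note that $G_n(t_n)=\mathbb E\,\bar\Phi(r_n(\gamma))$.

**The numerator.** We claim that, for any real functions $r_n$ on the set of permutations,

$$\tilde{\mathbb P}\big(L(\tau v)\ge r_n(\tau\pi)\big)-\mathbb E\,\bar\Phi(r_n(\gamma))\to0\quad\text{in probability.}\tag{14}$$

Following Hoeffding [23], take an independent copy $\tau'$ of $\tau$ and put $\gamma'=\tau'\pi$. Then $\gamma,\gamma',\pi$ are independent and uniform, and

$$L(\tau v)=\langle\gamma^{-1}\xi,\pi^{-1}v\rangle,\qquad L(\tau'v)=\langle\gamma'^{-1}\xi,\pi^{-1}v\rangle .$$

By (10), $\langle\gamma^{-1}\xi,\gamma'^{-1}\xi\rangle/n\to0$ in probability. Apply the combinatorial central limit theorem and the Cramér–Wold device conditionally on $(\gamma,\gamma')$. The conditional law of $(L(\tau v),L(\tau'v))$ then converges in probability to the bivariate standard normal law. The convergence is uniform over quadrants, since the limit is continuous.

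Consequently, the first term in (14) has mean $\mathbb E\bar\Phi(r_n(\gamma))+o(1)$ and second moment $(\mathbb E\bar\Phi(r_n(\gamma)))^2+o(1)$. This proves (14).

Finally, apply (14) to $r_n\pm\delta$, use (13), and let $\delta\downarrow0$. Since $\bar\Phi$ is Lipschitz, the proposition follows. ∎

The proposition holds along every sequence, so it holds uniformly in $e$, $\mu$ and bounded $t_n$. We may therefore apply it conditionally on random order statistics $e$, with $t_n$ depending on $e$.

## Appendix C. The level of the test

We begin with two observations.

**Normalization.** Some statements concern only $L(\pi e)$ and $Q(\pi e)$, and are to hold uniformly in $e$ and $\lambda$. For these we may assume that the $|\xi_i|$ are bounded away from zero. This is automatic if $\Delta\ne1$. If $\Delta=1$, we condition on the entries that $\pi$ assigns to the placebo group and discard that group, which enters neither $L$ nor $Q$. The remaining entries are uniformly permuted. Renormalizing $\xi$ only rescales $\lambda$ in (1).

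If the remaining vector $e$ is constant, then $T_n(\pi e)=0$ and $G_n=\bar\Phi$. Otherwise we may take $e$ to be a centred unit vector, again rescaling $\lambda$. By (10) and (12), we then have $\mathbb EL(\pi e)^2\le2$ and $Q(\pi e)\ge\min_i\xi_i^2-o_{\mathbb P}(1)$. So $T_n(\pi e)$ is asymptotically tight, uniformly in $e$.

**Quantiles.** For $\beta\in(0,1)$, let $t_n$ be the largest $t$ with $\mathbb P(T_n(\varepsilon)\ge t\mid e)\ge\beta$. Then $\mathbb P(T_n(\varepsilon)>t_n\mid e)<\beta$, and by tightness $t_n$ is uniformly bounded for large $n$.

Under $H_0$ we have $T_n(X)\le T_n(\varepsilon)$, with equality on the boundary. Proposition 4 therefore has two consequences when $\lambda>0$ and $\delta>0$ is fixed.

(a) If $G_n(t_n)\ge\alpha+\delta$ with probability tending to one, then $\limsup\mathbb E[\varphi_n]\le\beta$. Indeed, outside an event of vanishing probability, rejection requires $T_n(X)>t_n$.

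(b) If $\mu$ is on the boundary and $G_n(t_n)\le\alpha-\delta$ with probability tending to one, then $\liminf\mathbb E[\varphi_n]\ge\beta$. Indeed, outside such an event, $T_n(X)\ge t_n$ implies rejection.

### C.1. Proof of Theorem 1

Here $\lambda/\sqrt n$ has a positive finite limit. By (a) and (b), it suffices to show that $G_n(t_n)\to\beta$ in probability for each $\beta$.

Suppose first that the variance is finite. After centring and scaling to unit length, the largest absolute entry of $e$ tends to zero almost surely. By B.1, both $T_n(\pi e)$ and the ratio in (1) are then asymptotically standard normal, and the claim follows.

Now suppose that the variance is infinite. Put $W_n=L(\varepsilon)-t_n\sqrt{Q(\varepsilon)}$. We show that

$$|W_n|/\sqrt n\to\infty\quad\text{in probability.}\tag{15}$$

Fix a large $M$ and let $I=\{i:|\varepsilon_i|\le M\}$. Write $\varepsilon=x+x'$, where $x'_i=(\varepsilon_i-\bar\varepsilon_I)\mathbf 1\{i\in I\}$ and $\bar\varepsilon_I$ is the mean over $I$. By the law of large numbers,

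$$\|x'\|^2/n\to\sigma_M^2=\mathbb P(|\varepsilon_1|\le M)\operatorname{Var}\big(\varepsilon_1\,\big|\,|\varepsilon_1|\le M\big),$$

and $\sigma_M\to\infty$ as $M\to\infty$.

Let $\mathcal F$ be generated by $I$, $x$ and $e$. Then $t_n$ is $\mathcal F$-measurable, and given $\mathcal F$ the entries of $x'$ are uniformly permuted on $I$. The $\xi_i$ with $i\in I$ have empirical mean tending to zero and empirical variance tending to one. Hence the conditional law of $L(x')/\sqrt n$ converges in probability to $N(0,\sigma_M^2)$.

The sample variance of group E tends to infinity, so $Q(\varepsilon)/n\to\infty$. Since $Q(x')=O(n)$, also $Q(x)/n\to\infty$. The argument for (11), applied on $I$ given $\mathcal F$, shows that $Q(x,x')/\sqrt{Q(x)}=O_{\mathbb P}(1)$. Therefore

$$\big|\sqrt{Q(\varepsilon)}-\sqrt{Q(x)}\big|\le\frac{2|Q(x,x')|+Q(x')}{\sqrt{Q(x)}}=o_{\mathbb P}(\sqrt n).$$

So $W_n$ is the sum of an $\mathcal F$-measurable variable, $L(x')$, and a term $o_{\mathbb P}(\sqrt n)$. For each $K>0$ it follows that

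$$\limsup_n\mathbb P(|W_n|\le K\sqrt n)\le\frac{2K}{\sqrt{2\pi}\,\sigma_M}.$$

Letting $M\to\infty$ proves (15).

At $t=t_n$, the event in (1) reads

$$W_n+\lambda Z-t_n\big(\sqrt{Q(\varepsilon)+\lambda^2}-\sqrt{Q(\varepsilon)}\big)\ge0 .$$

The terms added to $W_n$ are bounded by $\lambda(|Z|+|t_n|)=O_{\mathbb P}(\sqrt n)$. By (15), this event and the events $\{T_n(\varepsilon)\ge t_n\}$ and $\{T_n(\varepsilon)>t_n\}$ all agree with $\{W_n>0\}$ up to vanishing probability. Their conditional probabilities given $e$ are $G_n(t_n)$, at least $\beta$, and less than $\beta$, respectively. Hence $G_n(t_n)\to\beta$ in probability. ∎

### C.2. Proof of the upper bound in Theorem 2

We first show that, uniformly in $e$, in $\lambda>0$ and in $t$ from a bounded set,

$$\mathbb P(T_n(\pi e)\ge t)\le4G_n(t)+o(1).\tag{16}$$

We use the normalization above. The case of constant $e$ is immediate, so let $e$ be a centred unit vector. The allocation is proportional, so $|\xi_i|\to1$ uniformly, and the fraction of positive $\xi_i$ tends to $1/2$. By (12), $Q(\pi e)\to1$ in probability. Passing to subsequences, it is enough to treat two cases.

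*Case 1: $\lambda\to0$.* Suppose that $T_n(\pi e)\ge t$ and $Q=Q(\pi e)\ge1/2$. Then $\sqrt{Q+\lambda^2}-\sqrt Q\le\lambda^2$, so the event in (1) occurs whenever $Z\ge|t|\lambda$. Hence $G_n(t)\ge\frac12\mathbb P(T_n(\pi e)\ge t)-o(1)$.

*Case 2: $\lambda$ is bounded away from zero.* We use Hájek's coupling [22]. Let $U_i$ be independent and uniform on $(-1,1)$, and put $\eta_i=\operatorname{sign}U_i$. Generate $\pi$ from the ranks of the $U_i$, so that the entries of $\pi^{-1}\xi$ are ordered like the $U_i$.

The differences $D_i=(\pi^{-1}\xi)_i-\eta_i$ are bounded and exchangeable, and $D_1\to0$ in probability. With $S=\sum_ie_i\eta_i$, and because $e$ is a centred unit vector,

$$\mathbb E\big(L(\pi e)-S\big)^2=\mathbb ED_1^2-\mathbb E[D_1D_2]\to0 .$$

Thus $T_n(\pi e)=S+o_{\mathbb P}(1)$. The ratio in (1) equals $Y+o_{\mathbb P}(1)$, where $Y=\rho S+\sqrt{1-\rho^2}Z$ and $\rho=(1+\lambda^2)^{-1/2}$. The density of $Y$ is uniformly bounded in this case. For each $\delta>0$, Theorem 5 gives

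$$\mathbb P(T_n(\pi e)\ge t)\le\mathbb P(S\ge t-\delta)+o(1)\le4\,\mathbb P(Y\ge t-\delta)+o(1)\le4G_n(t)+O(\delta)+o(1).$$

This proves (16).

By conditioning on the order statistics, it suffices to bound the level along arbitrary sequences of vectors $e$ and effects $\mu\in H_0$. When $\lambda=0$ the data are exchangeable, and the level is at most $\alpha$.

Otherwise, assume $4\alpha<1$ and take $\beta\in(4\alpha,1)$. By (16), $\liminf G_n(t_n)\ge\beta/4>\alpha$. So (a) gives $\limsup\mathbb E[\varphi_n]\le\beta$. Now let $\beta\downarrow4\alpha$. ∎

### C.3. Proof of (2) and of the lower bound in Theorem 2

Fix $\mu$ on the boundary of $H_0$ with $\mu_R<\mu_P$, so that $\lambda\to\infty$. Let $e$ have $m$ entries equal to a common value $\pm1$, and all other entries zero.

Then $L(\pi e)$ and $Q(\pi e)$ are bounded, so $G_n(t)\to\bar\Phi(t)$. By Proposition 4, the permutation critical value converges to $z_\alpha$ in probability.

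If $N_k$ of the non-zero errors fall in group $k$, then

$$T_n(X)=\pm\frac{\sum_k(c_k/w_k)N_k}{\big(\sum_k(c_k/w_k)^2N_k\big)^{1/2}}+o(1),\tag{17}$$

with $0/0=0$. The vector $(N_k)$ converges in law to the multinomial distribution with parameters $m$ and $(w_k)$. This proves (2) and the limits stated in Section 2.

For a proportional allocation with $\Delta\ne1$, the $B_j$ are a constant multiple of symmetric signs. Taking $m=2$ gives $\alpha^*(\alpha)\ge1/4$ for every $\alpha>\bar\Phi(\sqrt2)$. Hence $\sup_\alpha\alpha^*(\alpha)/\alpha\ge c_*$. ∎

### C.4. Proof of Theorem 3

The argument exploits the effect of skewness on self-normalized large deviations; compare Shao [24].

Keep $\mu$ as in C.3. Let the errors be i.i.d., equal to $-\operatorname{sign}\Gamma$ with probability $m/n$ and zero otherwise, where $m>0$. The counts $N_k$ converge to independent Poisson variables with means $mw_k$. Their total is tight, so conditioning on it shows that the critical value still tends to $z_\alpha$ and that (17) still holds in probability.

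Let $b_k$ be the positive multiple of $-\operatorname{sign}(\Gamma)c_k/w_k$ for which $\sum_kw_kb_k^2=1$. Then $\sum_kw_kb_k=0$ and $\omega=\sum_kw_kb_k^3<0$. The main term of (17) is

$$U=\sum_kb_kN_k\Big/\Big(\sum_kb_k^2N_k\Big)^{1/2}.$$

The lower limit of the level is thus at least $\mathbb P(U>z_\alpha)$, computed for Poisson counts.

For small $s>0$, consider the event that $N_k=\lfloor mw_k(1+sb_k)\rfloor$ for all $k$. As $m\to\infty$, on this event $U>0$ and

$$U^2=m\,(A(s)+o(1)),\qquad A(s)=\frac{s^2}{1+\omega s}.$$

By Stirling's formula, the event has probability $\exp\{-m(\Lambda(s)+o(1))\}$, where

$$\Lambda(s)=\sum_kw_k\big[(1+sb_k)\log(1+sb_k)-sb_k\big]=\frac{s^2}2-\frac{\omega s^3}6+O(s^4).$$

Hence $2\Lambda(s)/A(s)=1+\frac23\omega s+O(s^2)$. Since $\omega<0$, we can fix $s>0$ and $\delta>0$ such that

$$\kappa_0=(1+\delta)\,2\Lambda(s)/A(s)<1.$$

Choose $m=(1+\delta)z_\alpha^2/A(s)$. For small $\alpha$, the event above implies $U>z_\alpha$. Since $z_\alpha^2\sim2\log(1/\alpha)$, its probability is $\alpha^{\kappa_0+o(1)}$. The theorem follows with any $\kappa\in(\kappa_0,1)$. ∎
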